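# The Frontier of Length Independence for Saturated Simple RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Saturation of the hidden state has been proposed as a route to length independent generalization bounds for non-contractive Recurrent Neural Networks (RNNs). We determine how much saturation this takes. Consider tanh Simple RNNs with $d\ge2$ neurons, at least four input coordinates, recurrent norm at most $w$, and bounded remaining weights. Suppose that on the data each neuron exceeds $\beta$ in absolute value, except during a fraction $\rho$ of any time interval plus three steps. We prove that the sample complexity stays bounded in the length, for all margins and all weight bounds, if and only if
$$\kappa:=w\,(1-\beta^2)^{\max(0,\,1-d\rho)}\le1 .$$
When $\kappa>1$ and the weight bound is large enough, it grows as the number of parameters times the length. For $\rho=0$, the spectral norm and large $d$, the lower bound holds even for networks that are saturated on every input. We also show that every Simple RNN has an exact copy with desynchronised sliding saturation, which refutes the published bound for that regime. Finally, if a budget $0<\rho<1/d$ is enforced without slack on windows of size $F$, then for the infinity norm $\kappa=1$ remains the frontier exactly when $d$ divides $F$.

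## 1 INTRODUCTION

A Recurrent Neural Network (RNN) applies one set of weights to sequences of any length $T$, so one may hope that the amount of data needed to learn it does not depend on $T$. With unrestricted weights this hope fails: the sample complexity of sigmoidal recurrent networks grows at least linearly in $T$ (Koiran and Sontag, 1998; Fathollah Pour and Ashtiani, 2023). It is fulfilled when the recurrent matrix satisfies $\|W\|<1$ (Chen et al., 2020), but such networks forget their past exponentially fast (Miller and Hardt, 2019).

Mitarchuk et al. (2024), cited as [M] below, proposed saturation as a middle ground for Simple RNNs (SRNs). A neuron whose value exceeds $\beta$ in absolute value has slope below $1-\beta^2$, which can offset a large $\|W\|$. They state length independent bounds in three cases:

- stable SRNs, with $\|W\|_2<1$;
- SRNs whose neurons are always saturated, with $(1-\beta^2)\|W\|_2<1$;
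- SRNs with *desynchronised sliding* (DS) saturation, in which each neuron saturates once in every window of $F$ steps, with $2(1-\beta^2)\|W\|_\infty^F<1$.

The third case is the one closest to their observations on trained networks.

In this work we ask how far these conditions can be relaxed. We let each neuron be unsaturated for a fraction $\rho$ of the time, up to a small additive slack. For $d\ge2$ neurons and at least four input coordinates, the answer is the single inequality $\kappa\le1$ of the abstract. It shows that the first two conditions can be extended to the case of equality and no further. It also shows that saturation stops helping as soon as $\rho\ge1/d$. The reason is that a perturbation can move from neuron to neuron and occupy whichever one is unsaturated.

The same mechanism defeats the third condition. Every SRN computes the same function as a slightly larger SRN that satisfies it, and the corresponding theorem of [M] is false as stated. A valid sliding window condition follows from our formula. Whether it is optimal turns out to be an arithmetic question about $d$ and $F$.

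Section 2 fixes the definitions, Section 3 states the results and Section 4 explains the proofs. Section 5 gives explicit examples, Section 6 discusses limitations and earlier work, and Section 7 concludes. Complete proofs are in the appendices.

## 2 PRELIMINARIES

### 2.1 Notations

We write $x[i]$ for a coordinate, $\mathbf e_i$ for a basis vector, $\mathbf 1$ for the all-ones vector, and $t_+=\max(t,0)$. The symbol $\|\cdot\|$ stands for either the Euclidean norm $\|\cdot\|_2$ or the infinity norm $\|\cdot\|_\infty$, and for the operator norm it induces. Statements hold for both choices unless one is specified. Throughout,
$$0<\beta<1,\qquad s=1-\beta^2,\qquad \alpha=\tanh^{-1}\beta .$$

### 2.2 Simple Recurrent Networks

A SRN reads $X=(x_1,\dots,x_T)$, with $x_k\in\mathbb R^u$ and $\|x_k\|_2\le1$, and computes
$$v_k=Ux_k+Wh_{k-1}+b,\qquad h_k=\tanh(v_k)\in\mathbb R^d,\qquad \mathcal R_P(X)=\tanh(Vh_T+c)\in\mathbb R^2 .$$
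The vector $P=(U,W,b,V,c,h_0)$ has $p=d(d+u+4)+2$ entries. We denote by $\mathcal H(w,R)$ the class of SRNs with $\|W\|\le w$, $h_0\in[-1,1]^d$, and all entries of $U,b,V,c$ in $[-R,R]$.

Neuron $i$ is *saturated* at step $k\ge1$ if $|h_k[i]|>\beta$, and *open* otherwise.

**Definition 2.1 (Saturation regimes).** An execution obeys

- the *budget regime* $\mathsf B(\rho,r)$, where $\rho\in[0,1]$ and $r\ge0$, if for every $n$ each neuron is open at most $\rho n+r$ times in any $n$ consecutive steps;
- the *window regime* $\mathsf W(q,F)$ if each neuron is open at most $q$ times in any $F$ or fewer consecutive steps.

The regime $\mathsf B(1,r)$ imposes nothing. The $\beta$-saturation of [M] is $\mathsf B(0,0)$. Their DS $\beta$-saturation is $\mathsf W(F-1,F)$, except that they leave the last step unconstrained. Note that $\mathsf W(q,F)$ implies $\mathsf B(q/F,q)$.

### 2.3 Supervised Classification Setting

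For a label $y\in\{1,2\}$, the margin is $\mathcal M_P(X,y)=\mathcal R_P(X)[y]-\mathcal R_P(X)[3-y]$. Fix $\gamma\in(0,1]$, a distribution $\mathcal D$ on labelled sequences, and an i.i.d. sample of size $m$. The risk $L_0(P)$ is the probability that $\mathcal M_P\le0$. The empirical margin loss $\widehat L_\gamma(P)$ is the fraction of the sample with $\mathcal M_P\le\gamma$.

As in [M], a regime only has to hold on the data. We write $\tau(P)$ for the probability that the execution violates it, and $\widehat\tau(P)$ for the corresponding fraction of the sample.

### 2.4 Capacity

**Definition 2.2.** A set of sequences is *shattered* if each of its labellings is realized, with margin greater than $\gamma$, by a SRN of $\mathcal H(w,R)$ that obeys the regime on the whole set. The *capacity* $N(T)$ is the largest size of a shattered set of sequences of length at most $T$. A regime is *length independent at* $w$ if $\sup_TN(T)<\infty$ for all $R$ and $\gamma$.

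A large capacity rules out every kind of generalization bound, by the following standard argument.

**Lemma 2.3.** *If $N(T)\ge2m$, then every learning rule using $m$ examples has expected error at least $1/4$ on some distribution over sequences of length at most $T$. This distribution is classified with margin greater than $\gamma$ by a SRN of $\mathcal H(w,R)$ with $\tau=0$.*

*Proof.* Take the uniform distribution on a shattered set of size $2m$, with uniformly random labels. A test point is unseen with probability at least $1/2$, and its label is then independent of the sample. Some labelling is at least as bad as the average. ∎

## 3 MAIN RESULTS

### 3.1 The Frontier

For the regime $\mathsf B(\rho,r)$, define
$$\kappa=w\,s^{(1-d\rho)_+},\qquad\text{and, when }\kappa>1,\qquad\lambda=\min(1,\ln\kappa).$$

**Theorem 3.1 (Frontier).** *Let $d\ge2$ and $u\ge4$, and let $r\ge3$ if $\rho>0$. Then $\mathsf B(\rho,r)$ is length independent at $w$ if and only if $\kappa\le1$.*

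This follows from two quantitative statements.

**Theorem 3.2 (Upper bound).** *Consider $\mathsf B(\rho,r)$, for any $d,u,w,R,\gamma$. There is a constant $C$, independent of $T$, such that $N(T)\le pT(\log_2\kappa)_++C$. Moreover, let $\mathcal D$ be any distribution on sequences of length at most $T$. With probability at least $1-\delta$, every $P\in\mathcal H(w,R)$ satisfies*
$$L_0(P)\le\widehat L_\gamma(P)+\tau(P)+\widehat\tau(P)+\sqrt{\frac{pT(\ln\kappa)_++C+\ln(1/\delta)}{2m}} .$$
*If $\kappa\le1$, the lengths under $\mathcal D$ need not be bounded.*

**Theorem 3.3 (Lower bound).** *Under the assumptions of Theorem 3.1, let $\kappa>1$. There are $R$, independent of $T$, and $c_\beta,C_\beta>0$, depending only on $\beta$, such that for all $\gamma\le1$ and all $T\ge C_\beta\lambda^{-1}\ln d$,*
$$N(T)\ \ge\ c_\beta\,d(d+u)\,T\,\frac{\lambda}{\ln(2/\lambda)} .$$
*In the executions used, two open steps of the same neuron are at least $d$ steps apart.*

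Thus, beyond the frontier and for this $R$, the capacity is of order $pT$ for large $T$, with constants that depend only on $\beta$ and $\kappa$.

### 3.2 Stable and β-saturated SRNs

For $\rho=1$ the frontier is $w=1$, and for $\rho=0$ it is $(1-\beta^2)w=1$. The conditions of [M, Theorems 3.2 and 3.3] are therefore optimal, apart from the case of equality. Their bounds diverge as equality is approached, whereas Theorem 3.2 covers it.

One might hope to gain more by requiring saturation on *all* inputs. The next theorem excludes this for wide networks. It also removes the logarithmic factor of Theorem 3.3.

**Theorem 3.4 (Saturation on every input).** *Use the Euclidean norm and the regime $\mathsf B(0,0)$. Let $u\ge2$ and $\kappa=ws>1$. For every $d\ge d_0(\beta,\lambda)$ there are $R$ and $T_0$ such that*
$$N(T)\ge c_0\,d^2\,T\lambda\qquad(T\ge T_0,\ \gamma\le1),$$
*where $c_0>0$ is an absolute constant. The networks used are $\beta$-saturated on every sequence of vectors from the unit ball.*

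If in addition $u\le d$ and $\kappa\le e$, Theorem 3.2 matches this bound. The capacity is then $\Theta(d^2T\ln\kappa)$ for large $T$, with absolute constants.

### 3.3 DS β-saturated SRNs

In Theorem 3.3 no neuron is open twice in a row. Hence, for $d\ge2$, $u\ge4$ and $F\ge2$, the DS regime is length independent only when $w\le1$, where no saturation is needed. Requiring DS saturation on all inputs does not rescue the condition of [M].

**Theorem 3.5 (Exact DS copies).** *Let $F\ge2$. For every SRN with $d$ neurons there are $\beta$ and a SRN with $3d+1$ neurons, with recurrent matrix $W^\#$, such that:*

1. *the two networks have the same output on every sequence;*
2. *the second obeys $\mathsf W(1,2)$, and hence $\mathsf W(F-1,F)$, on every sequence;*
3. *$\|W^\#\|_\infty\ge1$ and $2(1-\beta^2)\|W^\#\|_\infty^F<1$.*

*One $\beta$ serves all of $\mathcal H(w,R)$, and the copies have uniformly bounded parameters.*

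Items 2 and 3 are the hypotheses of [M, Theorem 3.4]. Copying the networks of Theorem 3.3 with $d=2$ gives the following.

**Corollary 3.6.** *There is a bounded family of SRNs with seven neurons and four input coordinates that satisfies these hypotheses, with $F=2$ and a common $\beta$, and shatters arbitrarily large sets with margin $1$.*

By Lemma 2.3, no length independent bound that tends to zero with $m$ holds for this family.

### 3.4 Sliding Windows

Theorem 3.2 supplies a valid window condition: $\mathsf W(q,F)$ is length independent whenever
$$w^F(1-\beta^2)^{(F-dq)_+}\le1. \tag{1}$$
For $q=F-1$, the condition of [M] is, up to its factor $2$, the case $d=1$ of (1).

Let $d\ge2$ and $u\ge4$. If $q=0$ or $dq\ge F$, then (1) is also necessary, by Theorem 3.3. In the second case, steps that are $d$ apart occur at most $\lceil F/d\rceil\le q$ times in a window.

The remaining range is more delicate. A set $\{k_1,\dots,k_d\}\subset\mathbb Z_F$ is called *spectral* if, for some $l_1,\dots,l_d\in\mathbb Z_F$, the matrix $(e^{2\pi\mathrm i\,l_jk_i/F})_{j,i}$ has orthogonal rows.

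**Theorem 3.7 (Windows).** *Let $d\ge2$, $u\ge4$, $q\ge1$ and $dq<F$. Put $\kappa=ws^{1-dq/F}$.*

1. *If $d$ divides $F$, then $\mathsf W(q,F)$ is length independent if and only if $\kappa\le1$.*
2. *Suppose that the norm is $\|\cdot\|_\infty$ and $d$ does not divide $F$, or that the norm is $\|\cdot\|_2$ and $\mathbb Z_F$ has no spectral set of size $d$. Then there is $\kappa_0>1$, depending only on $d,q,F,\beta$, such that $\mathsf W(q,F)$ is length independent for all $\kappa\le\kappa_0$.*

For the infinity norm, which [M] use with windows, (1) is therefore optimal in this range exactly when $d$ divides $F$. If $F$ is a power of a prime, the size of every spectral set in $\mathbb Z_F$ is a power of that prime (Łaba, 2002, Theorem 1.5(ii)). For such $F$ the same equivalence holds in the Euclidean norm.

## 4 SKETCH OF PROOFS

### 4.1 Upper Bound

Up to the slack, all neurons are saturated simultaneously during a fraction $(1-d\rho)_+$ of the steps. Differences between two nearby networks therefore grow by at most $\kappa$ per step on average. At $\kappa=1$ this estimate still lets perturbations accumulate. However, chords of tanh are strictly flatter than the largest permitted slope, and the resulting cubic gain absorbs small perturbations. A finite cover of the parameters concludes.

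### 4.2 Lower Bounds

For Theorem 3.3, the matrix $W$ is close to a multiple of a cyclic shift. The input holds almost every neuron near $1$ while a small signal travels around the cycle. A neuron carries the signal only once in $d$ steps and spends its whole budget on those steps. The signal thus meets an open neuron for a fraction $\min(1,d\rho)$ of the time, and it is amplified when $\kappa>1$.

From time to time the signal is sent along two routes whose linear terms cancel. This squares it. Alternating the two operations simulates the chaotic map $y\mapsto4y^2-2$ with a bounded error. The first inputs select one weight as the starting point of the orbit, and the length of the sequence selects the iterate whose sign is output. Brouwer's theorem gives weights that produce any prescribed signs in spite of the errors.

For Theorem 3.4 the inputs are arbitrary, so they cannot be trusted to steer the signal. We build the chaotic map into a ring of wide, almost linear layers, with an interval that stays invariant under all inputs.

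### 4.3 DS Copies and Windows

For Theorem 3.5, two banks of neurons exchange roles at every step. One performs the computation while a clock pushes the other into saturation. A push of size $H$ adds about $H$ to the norm and makes $1-\beta^2$ exponentially small in $H$.

For Theorem 3.7, a perturbation can attain the rate $\kappa$ only if it wastes nothing. This forces $W^\top/w$ to be an isometry whose $F$-th power is $\pm I$ and whose iterates carry one coordinate axis through all the others. The arithmetic conditions follow.

## 5 EXPLICIT EXAMPLES

**A counterexample with four neurons.** Apply the construction of Theorem 3.5 (Appendix C.3) with $H=10$ to the network $h_k=\tanh(2h_{k-1})$, $h_0=0$. The copy has $\beta=\tanh5$, $F=2$ and $\|W^\#\|_\infty<12.01$. Hence $2(1-\beta^2)\|W^\#\|_\infty^2<0.06$.

The constants $\nabla$ and $\Delta$ of [M, Theorem 3.4] are smaller than $1$. That theorem therefore implies that a small enough bias perturbation moves the hidden state by less than $1/2$ at all times.

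Now add any $\varepsilon>0$ to the biases of the two alternating neurons. The one performing the computation follows $\tilde h_k=\tanh(2\tilde h_{k-1}+\varepsilon)$. Since $\tanh(2x)>x$ on $(0,0.9]$, it eventually exceeds $0.9$, while its unperturbed value is $0$.

The faulty step is in the induction of [M, Appendix C.2.3]. Each coordinate of the error is bounded at the step where that coordinate saturates. These bounds are then used as if they all held at the end of the window. In between, a coordinate can receive the error back from another neuron.

**Orders of magnitude.** The experiments of [M] use the threshold $0.7$ and suggest a window of $15$ steps. With $\beta=0.7$, permanent saturation moves the frontier from $w=1$ to $w\approx1.96$. Saturation once in $15$ steps leaves it at $w=1$. With $100$ neurons, the frontier moves only if the budget $\rho$ is below $1\%$.

## 6 DISCUSSION AND RELATED WORKS

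Our lower bounds are worst-case statements in exact real arithmetic. They show what saturation and norm bounds can certify, and they do not say that trained networks generalize badly. The weight bound $R$ in the constructions depends on $d,\beta,\kappa$ and grows as $\kappa$ decreases to $1$. We do not locate the transition for one fixed pair $(R,\gamma)$. Theorem 3.3 uses inputs designed to steer the network, and its rate is within a factor of order $\ln(2/\lambda)$ of the upper bound near the frontier. In case 2 of Theorem 3.7 we do not determine the exact frontier.

The closest lower bounds are those of Koiran and Sontag (1998) and their extension to the ramp loss by Fathollah Pour and Ashtiani (2023). They are of order the number of weights times $T$, but they restrict neither the norms nor the hidden states. Storing many labels in one weight, extracting them by iteration, and obtaining squares from a Taylor expansion of the activation are ideas from that line of work. Here the same order is reached with bounded weights, a fixed margin, a prescribed amount of saturation, and a recurrent norm arbitrarily close to the critical one.

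The closest upper bounds are those of [M] and of Chen et al. (2020). The latter cover the parameter space, as we do, with a Lipschitz constant that grows like $\|W\|^T$ and still depends on $T$ when $\|W\|=1$. The idea of trading saturation against $\|W\|$ is due to [M].

Several tools are borrowed. Lemma A.2 is a parametric form of the fixed point argument for topological horseshoes (see Zgliczyński and Gidea, 2004). The schedule of open steps uses two-way rounding, due to Spencer and sharpened by Knuth (1995). Lemma C.1 adapts the density argument of Leshno et al. (1993). Matrix products under sliding frequency constraints were studied by Kozyakin (2014), and spectral sets go back to Fuglede (1974).

## 7 CONCLUSION

With at least two neurons, four input coordinates and a slack of three steps, a saturation budget guarantees length independence exactly when $w(1-\beta^2)^{(1-d\rho)_+}\le1$. The quantity that matters is how often all neurons are saturated *together*. Statistics collected neuron by neuron help only when they force this to happen. Any guarantee for less saturated, non-contractive networks must use further information, such as which open neurons are connected to each other.

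## References

Chen, M., Li, X., and Zhao, T. (2020). On generalization bounds of a family of recurrent neural networks. In *AISTATS*.

Fathollah Pour, A. and Ashtiani, H. (2023). On the role of noise in the sample complexity of learning recurrent neural networks: Exponential gaps for long sequences. In *NeurIPS*.

Fuglede, B. (1974). Commuting self-adjoint partial differential operators and a group theoretic problem. *Journal of Functional Analysis*, 16:101–121.

Knuth, D. E. (1995). Two-way rounding. *SIAM Journal on Discrete Mathematics*, 8:281–290.

Koiran, P. and Sontag, E. D. (1998). Vapnik-Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 86:63–79.

Kozyakin, V. (2014). Matrix products with constraints on the sliding block relative frequencies of different factors. arXiv:1403.5050.

Łaba, I. (2002). The spectral set conjecture and multiplicative properties of roots of polynomials. *Journal of the London Mathematical Society*, 65:661–671. Numbering as in arXiv:math/0010169.

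Leshno, M., Lin, V. Y., Pinkus, A., and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6:861–867.

Miller, J. and Hardt, M. (2019). Stable recurrent models. In *ICLR*.

[M] Mitarchuk, V., Lacroce, C., Eyraud, R., Emonet, R., Habrard, A., and Rabusseau, G. (2024). Length independent PAC-Bayes bounds for Simple RNNs. In *AISTATS*, PMLR 238:3547–3555.

Zgliczyński, P. and Gidea, M. (2004). Covering relations for multidimensional dynamical systems. *Journal of Differential Equations*, 202:32–58.

# APPENDICES

Appendix A collects auxiliary lemmas. Appendix B proves Theorem 3.2, and Appendix C proves the remaining theorems.

## A AUXILIARY LEMMAS

Since $|(\ln\tanh')'|=2|\tanh|\le2$, we have
$$e^{-2|z|}\le\frac{\tanh'(v+z)}{\tanh'(v)}\le e^{2|z|}. \tag{2}$$

A neuron has *level* $a$ and *signal* $z$ if its pre-activation is $\tanh^{-1}a+z$. Its value is then $a+\phi_a(z)$, where
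$$\phi_a(z)=\frac{(1-a^2)\tanh z}{1+a\tanh z}=(1-a^2)\big(z-az^2+O(z^3)\big). \tag{3}$$
We also fix $a_*=(1+\beta)/2$ and $g(y)=\min(4y^2-2,\,2)$.

**Lemma A.1 (Almost linear amplification).** *Let $z_{k+1}=w'\phi_{a_k}(z_k)$ and $\hat z_{k+1}=w'(1-a_k^2)\hat z_k$ for $1\le k\le n$, with $\hat z_1=z_1$. If $S=\sum_{k\le n}|\hat z_k|\le1/8$, then $z_k=\hat z_ke^{\zeta_k}$ with $|\zeta_k|\le4S$, for all $k\le n+1$.*

*Proof.* By (2) and the mean value theorem, $\phi_a(z)=(1-a^2)ze^\zeta$ with $|\zeta|\le2|z|$. If the claim holds up to $k$, then $|z_j|\le e^{1/2}|\hat z_j|\le2|\hat z_j|$ for $j\le k$. Hence $|\zeta_{k+1}|\le2\sum_{j\le k}|z_j|\le4S$. ∎

**Lemma A.2 (Prescribing signs).** *Let $J$ be a finite set. For $j\in J$ and $0\le t\le n$, let $y^j_t:[-2,2]^J\to\mathbb R$ be continuous. Suppose that for all $\theta$:*

- *$|y_0^j(\theta)-\theta_j|\le1/2$;*
- *$|y^j_{t+1}(\theta)-g(y^j_t(\theta))|\le1/2$ whenever $t<n$ and $|y^j_t(\theta)|\le1$.*

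*Then for any signs $\omega^j_t\in\{\pm1\}$ there is $\theta$ with $\omega^j_t\,y^j_t(\theta)\in[1/3,1]$ for all $j,t$.*

*Proof.* Let $e^j_t(\theta)$ be the projection of $y^j_{t+1}-g(y^j_t)$ onto $[-1/2,1/2]$. Define backwards
$$\zeta^j_n=\omega^j_n,\qquad \zeta^j_t=\tfrac12\,\omega^j_t\sqrt{2+\zeta^j_{t+1}-e^j_t}.$$
By induction the radicand lies in $[1/2,7/2]$. So each $\zeta^j_t$ is continuous in $\theta$, and $\omega^j_t\zeta^j_t\in[1/3,1]$.

The continuous map $\theta\mapsto(\zeta^j_0+\theta_j-y^j_0)_{j\in J}$ sends $[-2,2]^J$ into itself. By Brouwer's theorem it has a fixed point, at which $y^j_0=\zeta^j_0$. If $y^j_t=\zeta^j_t$, then $|y^j_t|\le1$, so the projection is inactive and
$$y^j_{t+1}=4(\zeta^j_t)^2-2+e^j_t=\zeta^j_{t+1}.$$
Thus $y^j_t=\zeta^j_t$ for all $j,t$. ∎

**Lemma A.3 (Two-way rounding; Knuth, 1995).** *Let $\nu\in[0,1]$, and let a finite set carry two total orders. There is a map $\chi$ from the set to $\{0,1\}$ such that $|\sum(\chi-\nu)|<1$ over every initial segment of either order. Consequently $|\sum(\chi-\nu)|<2$ over every interval of either order.*

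## B PROOF OF THE UPPER BOUND

**Lemma B.1 (Chords).** *There is $t_0\in(0,1]$, depending only on $\beta$, with the following property. Let $t=|v-v'|\le t_0$, and suppose that exactly $j$ of the two numbers $|\tanh v|,|\tanh v'|$ exceed $\beta$. Then*
$$|\tanh v-\tanh v'|\le s^{j/2}\,t\,(1-t^2/20).$$

*Proof.* If $j=0$, the left side is at most $2\tanh(t/2)=t-t^3/12+O(t^5)$. If $j=1$, it is at most $se^{2t}t$ by (2), and $s<\sqrt s$. If $j=2$ and $t\le2\alpha$, then $v$ and $v'$ have the same sign. By concavity the left side is then at most $\phi_\beta(t)=st(1-\beta t+O(t^2))$. In each case the claim holds for small $t$. ∎

**Lemma B.2 (Stability).** *Put $\bar\kappa=\max(1,\kappa)$. There is $\varepsilon_0>0$, independent of $T$, with the following property. Let $P,P'\in\mathcal H(w,R)$ differ by at most $\varepsilon=\varepsilon_0\bar\kappa^{-T}$ in each entry. If both obey $\mathsf B(\rho,r)$ on a sequence of length at most $T$, then their margins on it differ by at most $\gamma$.*

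*Proof.* We may assume that the length is $T$. Put $e_k=\|v_k-v'_k\|$ and $\varepsilon'=\sqrt d\,(u+d+1+w)\varepsilon$. Then
$$e_1\le\varepsilon',\qquad \|v_{k+1}-v'_{k+1}-W(h_k-h'_k)\|\le\varepsilon'. \tag{4}$$

Let $j_k\in\{0,1,2\}$ count the networks, among $P$ and $P'$, whose neurons are all saturated at step $k$. Put $G_k=ws^{j_k/2}$. If $e_k\le t_0$, Lemma B.1 gives
$$e_{k+1}\le G_k\,e_k\Big(1-\frac{e_k^2}{40d}\Big)+\varepsilon'.$$
For the infinity norm this uses that $t-t^3/20$ increases on $[0,1]$. For the Euclidean norm it uses $\sum_it_i^4\ge(\sum_it_i^2)^2/d$.

Among $n$ consecutive steps, each network is fully saturated at least $(1-d\rho)_+n-dr$ times. So the product of $n$ consecutive factors $G_k$ is at most $K\kappa^n$, where $K=s^{-dr}$. Define
$$\mu_k=\max_{0\le n\le T-k}\ \prod_{l=k}^{k+n-1}\frac{G_l}{\bar\kappa}\ \in[1,K],\qquad E_k=\mu_ke_k .$$
Then $\mu_{k+1}G_k\le\bar\kappa\mu_k$. With $c_1=1/(40dK^2)$, and as long as $E_k\le t_0$, we obtain
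$$E_1\le K\varepsilon',\qquad E_{k+1}\le\bar\kappa E_k(1-c_1E_k^2)+K\varepsilon' .$$

Let $\eta=\min(t_0,\gamma/(4dR))$.

- If $\kappa\le1$, choose $\varepsilon_0$ so that $K\varepsilon'\le c_1\eta^3$. Since $x-c_1x^3$ increases on $[0,1]$, induction gives $E_k\le\eta$.
- If $\kappa>1$, choose $\varepsilon_0$ so that $K\varepsilon'\le\eta(\kappa-1)\kappa^{-T}$. Induction gives $E_k\le K\varepsilon'(\kappa^k-1)/(\kappa-1)\le\eta$.

Each output coordinate therefore differs by at most $dR\eta+(d+1)\varepsilon$. This is at most $\gamma/2$ once $\varepsilon_0\le\gamma/(4(d+1))$. ∎

**Proof of Theorem 3.2.** Cover $\mathcal H(w,R)$ by at most $C'\bar\kappa^{pT}$ closed cubes of side $\varepsilon$, with $C'$ independent of $T$. Two networks realizing different labellings of a shattered set have margins more than $2\gamma$ apart on one of its sequences. By Lemma B.2 they share no cube. Hence $2^{N(T)}\le C'\bar\kappa^{pT}$.

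For a cube $Q$, let $Z_Q$ be the set of pairs $(X,y)$, with $X$ of length at most $T$, on which some network of $Q\cap\mathcal H(w,R)$ obeys the regime and has margin at most $0$. For each length this is the projection of a $\sigma$-compact set, so it is measurable.

Let $P\in Q\cap\mathcal H(w,R)$. By definition $L_0(P)\le\tau(P)+\mathcal D(Z_Q)$. By Lemma B.2, the empirical frequency of $Z_Q$ is at most $\widehat L_\gamma(P)+\widehat\tau(P)$. Hoeffding's inequality and a union bound over the cubes give the stated inequality.

When $\kappa\le1$ the cubes do not depend on $T$, so the restriction on lengths can be dropped. ∎

## C PROOFS OF THE REMAINING THEOREMS

### C.1 Proof of Theorem 3.3

Decreasing $w$ shrinks the class, so we assume $\kappa=e^\lambda$. Put $\nu=\min(1,d\rho)$, so that $w=e^\lambda s^{\nu-1}\in(1,e/s]$. Set
$$w_1=we^{-\lambda/4},\qquad \epsilon=\lambda w_1/10,\qquad \ell=c_2\lambda .$$
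Here $c_2>0$ is a sufficiently small constant depending only on $\beta$. In Steps 1 to 6, $O(\cdot)$ hides constants that depend on $\beta$ but not on $c_2$. Since $e^{-\lambda/4}\le1-\lambda/5$, we have $w_1+\epsilon\le w-\lambda/10$.

**Step 1: the networks.** Neurons are numbered $1,\dots,d$ cyclically. Let $\Pi\mathbf e_i=\mathbf e_{i+1}$ and $\Sigma=\operatorname{diag}(1,-1,1,\dots)$. Take
$$W=w_1\Pi+\epsilon\Sigma+\Theta,\qquad U=[\,U_0\mid\Theta'\,],\qquad b=-W\mathbf 1,\qquad h_0=\mathbf 1 .$$
The matrix $U_0$ has three columns, and $\Theta_{i,i}=\Theta_{i,i-1}=0$.

The other positions of $\Theta$ and all positions of $\Theta'$ form the set $J$ of *addresses*. Its size is $d(d+u-5)\ge d(d+u)/6$. Given $\theta\in[-2,2]^J$, the entry at address $j$ is
$$-\frac{\ell\theta_j}{d(1-a_*)}\ \text{ in }\Theta,\qquad\qquad \frac{2\ell\theta_j}{d}\ \text{ in }\Theta'.$$
In both norms $\|\Theta\|\le2\ell/(1-a_*)\le\lambda/10$. Hence $\|W\|\le w$ in both norms.

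The pre-activation is $W(h_{k-1}-\mathbf 1)+Ux_k$. A neuron equal to $1$ therefore has no influence on the next step.

**Step 2: instructions.** An *instruction* consists of:

- a set of *active* neurons, either one neuron or two consecutive ones;
- a real *offset* for each active neuron;
- a vector $x'\in\mathbb R^{u-3}$, which is zero or half a basis vector.

In the *ideal execution*, inactive neurons are set to $1$. An active neuron $i$ gets the pre-activation $(W(h_{k-1}-\mathbf 1)+\Theta'x')[i]$ plus its offset.

To realize instructions by inputs, let row $i$ of $U_0$ be $M(\cos\frac{2\pi i}d,\sin\frac{2\pi i}d,1)$. An active set is a vertex or an edge of the regular $d$-gon, which is a segment when $d=2$. So some affine function takes the prescribed offsets on the active vertices and is as large as we wish on the other vertices.

Consequently, given finitely many instructions and $\eta>0$, a large enough $M$ provides inputs in the unit ball with the following effect. Active neurons follow the rule above exactly. Inactive neurons land in $(1-\eta,1)$, whatever the previous state and $\theta$.

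When each active neuron $i$ is preceded only by active neurons in $\{i-1,i\}$, the weights involved do not depend on $\theta$. We then choose the offset to cancel the contribution of the previous levels and to set the new level.

**Step 3: programs.** We use three operations, described here in the ideal execution.

*Loading address $j$.* If $j$ is position $(i,i')$ of $\Theta$, activate $i'$ with level $a_*$ and signal $0$, and then activate $i$. If $j$ is position $(i,i')$ of $\Theta'$, activate $i$ with $x'=\mathbf e_{i'}/2$. In both cases the offset of $i$ only sets its level, and $i$ receives the signal $\ell\theta_j/d$. The step that activates $i$ is the first step of a run. At all other steps $x'=0$.

*A run.* Activate the neurons $i,i+1,\dots,i+n-1$, one per step. We call them *carriers*. Signals evolve by $z\mapsto w_1\phi_a(z)$, with levels chosen in Step 4. The output is the signal of neuron $i+n$ at the next step, which is the first step of a fold.

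Each run has a target gain $\Gamma\ge1$. Let $n_\Gamma=\lceil\frac2\lambda\ln(\Gamma/s^2)\rceil$. We choose $n\in\{n_\Gamma,n_\Gamma+1,n_\Gamma+2\}$ so that the number of neuron $i+n$ is odd and smaller than $d$.

*A fold at an odd neuron $i<d$.* First activate $i$ at level $a_*$. Let $z$ be its signal and $\xi=\phi_{a_*}(z)$. Next activate $i$ and $i+1$ at level $a_*$. Their signals are $\epsilon\xi$ and $w_1\xi$. At the following step a new run starts at $i+1$. By (3), this neuron receives
$$w_1\phi_{a_*}(\epsilon\xi)-\epsilon\,\phi_{a_*}(w_1\xi)=Qz^2\big(1+O(z)\big),\qquad Q=(1-a_*^2)^3a_*\,\epsilon w_1(w_1-\epsilon).$$
The ratio $Q/\lambda$ lies between two positive constants depending only on $\beta$. We lower the offset by a further $Q\ell^2/2$ and put $\Gamma_*=4/(Q\ell)\ge1$. If $z=\ell y$ with $|y|\le1$, the new run starts with a signal $z_1$ satisfying
$$\Gamma_*z_1=\ell\big(4y^2-2+O(\ell)\big). \tag{5}$$

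The *program* of address $j$ loads $j$ and performs a run of gain $d$. It then alternates folds with runs of gain $\Gamma_*$. It stops at the first step of fold number $t_{\max}+1$, where $t_{\max}$ is fixed in Step 7.

**Step 4: the levels.** Order the run steps of a program in two ways: by time, and by carrier and then time. Let $\chi$ be given by Lemma A.3. Give each run step the level $a>0$ defined by
$$1-a^2=s^{1-\chi}e^{-\lambda/4}.$$
Its linear gain is $w_1(1-a^2)=e^{\lambda/2}s^{\nu-\chi}$. Any $n'$ consecutive steps of a run thus have gain at least $s^2e^{n'\lambda/2}$. In particular the whole run has gain at least $\Gamma$. Raise the level of its first step until the gain is exactly $\Gamma$.

The programs do not depend on $\theta$. Their instructions come from a finite set that does not depend on $t_{\max}$.

**Step 5: the dynamics.** Consider a run with $|\Gamma z_1|\le3\ell$. Its linearized signals satisfy
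$$|\hat z_1|\le3\ell,\qquad |\hat z_k|\le3\ell s^{-2}e^{-(n+1-k)\lambda/2}\quad(2\le k\le n).$$
Their sum is $O(\ell/\lambda)=O(c_2)$. By Lemma A.1, all ideal signals in the run are $O(\ell)$ and its output is $\Gamma z_1(1+O(c_2))$.

In the true execution of program $j$, let $\ell\,y^j_t(\theta)$ be the signal at the first step of fold number $t+1$. This is continuous in $\theta$. Compare the true execution with the ideal one restarted at that step from the same signal, or started at time $0$ in the case of $y_0^j$.

Since $\|W\|_\infty\le w$, after $k$ further steps the states and the active pre-activations differ by at most $\eta w^k$ in each coordinate. The number of steps until the next fold is bounded independently of $t_{\max}$. So we can choose $\eta<1-\beta$, independent of $t_{\max}$, that keeps these differences below $\ell/10$.

Together with (5), this gives
$$|y^j_0-\theta_j|\le O(c_2)+\tfrac1{10},\qquad |y^j_{t+1}-g(y^j_t)|\le O(c_2)+\tfrac1{10}\quad\text{if }|y^j_t|\le1 .$$
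For small $c_2$, Lemma A.2 applies. Given any signs, fix the $\theta$ that it provides.

**Step 6: the regime.** All $|y_t^j|$ are at most $1$, so all true signals are $O(\ell)$. Inactive neurons are saturated. So are neurons at level $a_*$, when $c_2$ is small. At a run step with $\chi=0$, inequality (2) gives $\tanh^{-1}a\ge\alpha+\lambda/8$, so the carrier is saturated too. Only carriers with $\chi=1$ can be open. If $\rho=0$ there are none.

Lift the number of the carrier to $\mathbb Z$. It increases by $1$ per step within a run, and by $2$ in three steps across a fold. Two run steps with the same carrier are therefore at least $d$ steps apart.

In $n$ consecutive steps, a given neuron is thus a carrier at most $n/d+1$ times. These steps form an interval of the second order in Step 4. The neuron is open fewer than $\nu(n/d+1)+2\le\rho n+3$ times, so the regime holds.

**Step 7: reading and counting.** Let $X^{j,t}$ be the input sequence of program $j$, stopped at the first step of fold number $t+1$. Its final state $h$ satisfies
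$$\Big|\sum_ih[i]-(d-1)-a_*-\phi_{a_*}(\ell y^j_t)\Big|\le d\eta .$$
Require also $d\eta\le\frac12\min|\phi_{a_*}(\pm\ell/3)|$. Then a fixed multiple $f(h)$ of $\sum_ih[i]-(d-1)-a_*$ has the sign of $y^j_t$ and absolute value at least $1$. Choose $V,c$ so that the output is $(\tanh f(h),-\tanh f(h))$. The margin is at least $2\tanh1>1$.

All parameters are bounded independently of $t_{\max}$, and the $|J|(t_{\max}+1)$ sequences $X^{j,t}$ are shattered.

With constants depending only on $\beta$, the sequence $X^{j,0}$ has length $O(\lambda^{-1}\ln d)$. Since $\Gamma_*=O(\lambda^{-2})$, each increment of $t$ adds $O(\lambda^{-1}\ln(2/\lambda))$ steps. Taking $t_{\max}$ as large as the length $T$ allows proves the theorem. ∎

### C.2 Proof of Theorem 3.4

Let $\psi_\beta(z)=\tanh z/(1+\beta\tanh z)$, so that $\phi_\beta=s\psi_\beta$.

**Lemma C.1.** *There is an absolute constant $A\ge1$ with the following property. For every $\beta\in[0,1]$ there are vectors $\mu,o,f$ of a common dimension at most $A$, with $\|\mu\|_2,\|f\|_2\le A$ and $o_j>7|f_j|$, such that*
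$$\Big|\sum_j\mu_j\psi_\beta(o_j+f_jy)-(g(y)-2)\Big|<\tfrac18\qquad\text{for }|y|\le7.$$

*Proof.* Fix $\beta$. On $(0,\infty)$ the function $\psi_\beta$ is smooth, bounded and non-constant, so it is not a polynomial. For each $n$, pick $o>0$ with $\psi_\beta^{(n)}(o)\ne0$. As $t\to0$,
$$t^{-n}\sum_{l=0}^n(-1)^{n-l}\binom nl\psi_\beta(o+lty)\ \longrightarrow\ \psi_\beta^{(n)}(o)\,y^n$$
uniformly on $[-7,7]$. By the Weierstrass theorem, suitable vectors exist for this $\beta$. By continuity, the same vectors work for all nearby values of $\beta$. Compactness of $[0,1]$ gives a uniform $A$. ∎

As before we assume $ws=e^\lambda$. The network has a fold layer, a loader, and two wires.

**The fold layer.** Its pre-activation at step $k$ is $\alpha\mathbf 1+o+fy_k$, where the scalar $y_k$ equals $2$ plus the values delivered by the two wires. If $|y_k|\le7$, the layer is saturated. In that case
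$$Y_k=\sum_j\mu_j\,\frac{h_k[j]-\beta}s,$$
summed over the layer, is within $1/8$ of $g(y_k)-2$.

**Wires.** Let $Y$ be an affine function of the state of a source layer. Suppose that its linear part has norm at most $\Lambda$, where $\Lambda\ge w$. A wire for $Y$ has $L$ layers of $K$ neurons at level $a>0$, where
$$L=\Big\lceil\frac2\lambda\ln\frac{2A\Lambda}w\Big\rceil,\qquad K=\big\lceil(10^5A/\lambda)^2\big\rceil,\qquad 1-a^2=se^{-\lambda/2}.$$
Biases cancel the contributions of the levels. The weights are as follows.

- Each neuron of the first layer receives the signal $wY/(\Lambda\sqrt K)$. This block has norm at most $w$.
- Consecutive layers are joined by $wI$. The linear gain is $w(1-a^2)=e^{\lambda/2}$.
- The last layer feeds the fold layer through $\Lambda e^{-L\lambda/2}K^{-1/2}f\mathbf 1^\top$. This block has norm at most $w/2$.

The linearized wire adds exactly $Y$ to $y$, with a delay of $L+1$ steps.

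Suppose $|Y|\le5$. The linearized signals grow geometrically up to at most $10A/\sqrt K\le10^{-4}\lambda$, so their sum is at most $3\cdot10^{-4}$. By Lemma A.1, the true wire delivers $Y$ with error less than $1/16$, and its signals are smaller than $\lambda/4$. By (2), $\tanh^{-1}a\ge\alpha+\lambda/4$. Hence the wire is saturated.

The first wire carries $Y_k$, with $\Lambda=Aw\ge A/s$. Its length is $L=\lceil\frac2\lambda\ln(2A^2)\rceil$.

**The loader.** Let $n=\lfloor d/4\rfloor$, and let $\xi_1,\dots,\xi_n$ be distinct unit vectors of $\mathbb R^u$. For $x$ in the unit ball, put
$$\pi_j(x)=\tanh^{-1}a_*+M(1-\langle\xi_j,x\rangle),\qquad Q_j(x)=\frac{1-\tanh\pi_j(x)}{1-a_*},\qquad Q'_j(x)=\frac{\tanh'(\pi_j(x))}{1-a_*^2}.$$
Both $Q_j$ and $Q'_j$ take values in $(0,1]$ and equal $1$ at $\xi_j$. As $M\to\infty$, they tend to $0$ uniformly outside any neighbourhood of $\xi_j$. In particular $\sup_x\sum_jQ_j$ and $\sup_x\sum_jQ'_j$ tend to $1$.

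A *code layer* has $n$ neurons with pre-activations $\pi_j(x_k)$. A *gate layer* has $2n$ neurons $(i,\pm)$ with pre-activations
$$\pi_i(x_k)\pm\epsilon\sum_j(\theta_{ij}-2)\,Q_j(x_{k-1}),\qquad \epsilon=\frac{1-a_*}{1000\,n},\qquad\theta\in[-2,2]^{n\times n}.$$
The sum is an affine function of the previous state of the code layer. The corresponding block of $W$ has Frobenius norm less than $1$.

For large $M$, the term after $\pm$ has absolute value at most $5\epsilon$. Since $5\epsilon<1-a_*\le\tanh^{-1}a_*-\alpha$, both layers are saturated on all inputs. By (2),
$$I_k:=\sum_i\frac{h_k[i,+]-h_k[i,-]}{2\epsilon(1-a_*^2)}=\sum_{i,j}(\theta_{ij}-2)\,Q'_i(x_k)\,Q_j(x_{k-1})\,e^{\zeta_i},\qquad|\zeta_i|\le10\epsilon\le\tfrac1{200}.$$
So for large $M$ and all $\theta$:

- $|I_k|\le4+1/8$ for all inputs;
- $|I_k|\le1/8$ if $x_k=0$;
- $|I_k-(\theta_{ij}-2)|\le1/8$ if $(x_{k-1},x_k)=(\xi_j,\xi_i)$.

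The second wire carries $I_k$. Here $\Lambda=O(n^{3/2})$, so its length is $L'=O(\lambda^{-1}\ln d)$, with constants depending on $\beta$.

**Size and norm.** We have used at most $3n+A+(L+L')K$ neurons. This is at most $d$ when $d\ge d_0(\beta,\lambda)$. Any remaining neurons are isolated and constant at $a_*$.

Every layer feeds exactly one layer. Only the fold layer has two incoming blocks, each of norm at most $w/2$. All other blocks have norm at most $w$. Summing squares over the receiving layers gives $\|W\|_2\le w$.

**Saturation on all inputs.** Start the code and gate layers at $1$, the wires at $a$, and the fold layer at $y_0=2$. Then $I_0=I_1=0$. Set $y_k=2$ and $I_k=0$ for $k<0$. For every input sequence, induction on $k\ge1$ gives
$$|y_k-g(y_{k-L-1})-I_{k-L'-1}|\le\tfrac18+\tfrac1{16}+\tfrac1{16}=\tfrac14,\qquad |y_k|\le2+\tfrac{33}8+\tfrac14<7. \tag{6}$$
Indeed, the second inequality at earlier steps keeps the values entering the first wire within $[-5,5]$, and $|I_k|\le5$ always holds. Every neuron is therefore saturated at every step.

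**Shattering.** Feed the sequence $(\xi_j,\xi_i,0,0,\dots)$ and put $k_0=L'+3$. For $k<k_0$, (6) gives $|y_k-2|\le1/4$, and hence $g(y_k)=2$. It follows that
$$|y_{k_0}-\theta_{ij}|\le\tfrac38,\qquad |y_{k+L+1}-g(y_k)|\le\tfrac38\quad(k\ge k_0).$$
Lemma A.2 applies to the values $y_{k_0+t(L+1)}$, with the $n^2$ addresses $(i,j)$.

Some coordinate of $f$ is non-zero, because $g$ is not within $1/8$ of a constant. The corresponding neuron is a strictly monotone function of $y_k$. A fixed affine function of this neuron is therefore at least $1$ when $y_k\ge1/3$, and at most $-1$ when $y_k\le-1/3$. As in Step 7 of C.1, this gives margin greater than $1$.

The parameters are bounded independently of $T$, and $N(T)\ge n^2(T-k_0)/(L+1)$. For $T\ge2k_0$ this is at least $c_0d^2T\lambda$. ∎

### C.3 Proof of Theorem 3.5

Let $H\ge1$ bound $\|Ux+Wh+b\|_\infty$ over all inputs $x$ and all $h\in[-1,1]^d$. Add a clock neuron with self-weight $-H/\tanh H$ and initial value $\tanh H$. Its value at step $k$ is $\sigma_k\tanh H$, where $\sigma_k=(-1)^k$.

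Take three banks of $d$ neurons, all started at $h_0$:
$$\begin{aligned}
h'_k&=\tanh\big(Ux_k+Wh''_{k-1}+b+H(1+\sigma_{k-1})\mathbf 1\big),\\
h''_k&=\tanh\big(Ux_k+Wh'_{k-1}+b+H(1-\sigma_{k-1})\mathbf 1\big),\\
\bar h_k&=\tanh\big(Ux_k+W\bar h_{k-1}+b+2H\mathbf 1\big).
\end{aligned}$$
By induction, $(h'_k,h''_k)=(h_k,\bar h_k)$ for even $k$, and $(h'_k,h''_k)=(\bar h_k,h_k)$ for odd $k$. Hence $h_k=h'_k+h''_k-\bar h_k$, and the readout $V(h'+h''-\bar h)+c$ reproduces the output exactly.

For $k\ge1$, the clock and all coordinates of $\bar h_k$ have absolute value at least $\tanh H$. With $\beta=\tanh(H/2)$, no neuron is open twice in a row.

Finally, $\|W^\#\|_\infty=\|W\|_\infty+H/\tanh H\ge1$ and $1-\beta^2\le4e^{-H}$. So item 3 holds for large $H$. One value of $H$ serves the whole of $\mathcal H(w,R)$. ∎

### C.4 Proof of Theorem 3.7

**Part 1.** Sufficiency follows from Theorem 3.2. For necessity, repeat C.1 with $\nu=dq/F$ and a different schedule. Set $\chi=1$ when the lifted number of the carrier, taken modulo $F$, lies in $\{0,\dots,dq-1\}$.

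Over consecutive steps of a run, $|\sum(\chi-\nu)|\le F$. The estimates of C.1 thus hold with $s^2$ replaced by $s^F$, and with constants that also depend on $F$.

During $F$ consecutive steps, the lifted numbers are distinct and lie in an interval of $F$ integers. Since $d$ divides $F$, such an interval contains exactly $q$ integers with $\chi=1$ in each class modulo $d$. So the executions obey $\mathsf W(q,F)$, and the capacity is unbounded when $\kappa>1$.

**Part 2.** Let $w_0=s^{dq/F-1}$, so that $\kappa=w/w_0$. Consider sequences of diagonal matrices with entries in $[0,1]$. Call such a sequence *admissible* if each diagonal position exceeds $s$ at most $q$ times in any $F$ or fewer consecutive terms. This condition is closed and invariant under time reversal. Put
$$\mu_n=\max\big\{\|WD_{nF}\cdots WD_1\|\ :\ \|W\|\le w_0,\ (D_k)\text{ admissible}\big\}.$$
In a block of $F$ terms, at most $dq$ have $\|D_k\|>s$. The product over a block thus has norm at most $w_0^Fs^{F-dq}=1$.

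*Claim: under the hypotheses of part 2, $\mu_n<1$ for some $n$.*

Suppose not. Transpose, reverse time, and work in the dual norm $\|\cdot\|_*$, which is $\ell_1$ or $\ell_2$. By compactness and a diagonal argument, there are $W$, an infinite admissible sequence $(D_k)$, and vectors $\xi_k=D_kW^\top\xi_{k-1}$ such that $\|\xi_{nF}\|_*=1$ for all $n\ge0$.

Every inequality in the block estimate is then an equality. In each block, exactly $dq$ times have $\|D_k\|=1$, and the others have $\|D_k\|=s$. At each of those $dq$ times a single position $i_k$ exceeds $s$. Each position occurs in this way exactly $q$ times per block. Moreover,
$$\|W^\top\xi_{k-1}\|_*=w_0\|\xi_{k-1}\|_*,\qquad \|\xi_k\|_*=\|D_k\|\,\|W^\top\xi_{k-1}\|_* .$$

In $\ell_1$ and $\ell_2$, the second equality forces $W^\top\xi_{k-1}$ to be supported on the positions where $D_k$ is largest. Put $O=W^\top/w_0$. Then $\xi_k/\|\xi_k\|_*=O^k\xi_0$, and this vector equals $\pm\mathbf e_{i_k}$ whenever $\|D_k\|=1$.

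Let $t_1<t_2<\cdots$ be the times at which position $i$ exceeds $s$. Admissibility gives $t_{j+q}\ge t_j+F$. So the integers $t_{1+nq}-nF$ are non-decreasing, and they are at most $F$. Hence $t_{j+q}=t_j+F$ for some $j$, which gives $O^F\mathbf e_i=\pm\mathbf e_i$.

This holds for every $i$, so $O^{2F}=I$. Both $O$ and $O^{-1}=O^{2F-1}$ have norm at most $1$, so $O$ is an isometry. Furthermore, each $\mathbf e_i$ equals $\pm O^{k_i}\mathbf e_1$ for some integer $k_i$. Since $O^F$ commutes with $O$, it follows that $O^F=\pm I$.

- In $\ell_1$, an isometry is a signed permutation matrix. The permutation is transitive, hence a $d$-cycle, and its $F$-th power is the identity. So $d$ divides $F$.
- In $\ell_2$, the matrix $O$ is orthogonal. Its eigenvalues have the form $\zeta e^{2\pi\mathrm i\,l_j/F}$ for a common $\zeta$ of modulus $1$. Let $\omega_j$ be the coordinates of $\mathbf e_1$ in an orthonormal complex eigenbasis. The vectors $O^{k_i}\mathbf e_1$ are orthonormal, so the matrix $(\omega_j\zeta^{k_i}e^{2\pi\mathrm i\,l_jk_i/F})_{j,i}$ is unitary. Its rows are non-zero and orthogonal. So $\{k_1,\dots,k_d\}$ is a spectral set of size $d$ in $\mathbb Z_F$.

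Either conclusion contradicts the hypothesis, which proves the claim.

Fix $n$ with $\mu_n<1$. Choose $\eta_0>0$ with $e^{3\eta_0nF}\mu_n<1$, and put $\kappa_0=e^{\eta_0}$. Let $w\le\kappa_0w_0$. Suppose that $P$ obeys $\mathsf W(q,F)$ on a sequence, and that $P'$ is within $\varepsilon$ of $P$ in each entry.

Write $h_k-h'_k=S_k(v_k-v'_k)$, where $S_k$ is the diagonal matrix of chord slopes. As long as $\|v_k-v'_k\|\le\eta_0$, inequality (2) shows that the sequence $(e^{-2\eta_0}S_k)$ is admissible. Every product of $nF$ consecutive matrices $WS_k$ then has norm at most $e^{3\eta_0nF}\mu_n<1$.

Unrolling (4) and summing a geometric series gives $\|v_{k+1}-v'_{k+1}\|\le C''\varepsilon$, with $C''$ independent of $k$ and of the sequence. For $\varepsilon\le\eta_0/C''$, this bound propagates to all $k$ by induction.

For a small enough $\varepsilon$, independent of the length, the margins of $P$ and $P'$ therefore differ by at most $\gamma$. The covering argument of Appendix B now bounds $N(T)$ uniformly in $T$. ∎
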